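# Minimax Estimation under Convex Isoquants, Bounded Marginal Products and Limited Interactions

Claude

*Autonomous unpublished manuscript*

#### Abstract

Convex preferences and convex input requirement sets make utility and production functions quasiconcave, but not necessarily concave. Wu and Sickles (2013) estimate functions of several inputs under the stronger restrictions of concavity and additivity, and leave interactions open. We determine how far these restrictions can be relaxed. The setting is regression on $[0,1]^J$ with Gaussian errors, a design density bounded above and away from zero, and marginal products between positive bounds. If at most $r<J$ inputs interact at a time, the minimax mean squared error under quasiconcavity has order $n^{-4/(4+r)}$, the same as under concavity. This equality fails at $r=J$. More generally, we find the minimax risk up to constants for every pattern of interactions, uniformly over bounded input scales, when each marginal product varies by at most a fixed factor. One estimator, which is not computationally efficient, attains this risk without knowing the pattern or the scales. The results rest on the fact that averaging a Lipschitz quasiconcave function over one productive input makes it concave up to a quadratic term.

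Keywords: quasiconcavity, shape constraints, additive models, interactions, minimax lower bounds, production functions

JEL Classification numbers: C14, D11, D24

## 1 Introduction

Economic theory usually asks for convex indifference curves and convex isoquants. Concavity asks for more. It excludes increasing returns, and for a utility function it depends on the choice of cardinal scale. Econometricians nevertheless often impose concavity, because it is convenient and permits accurate estimation. It is therefore useful to know how much of that accuracy is already supplied by quasiconcavity.

Wu and Sickles (2013), building on Ramsay (1998), impose monotonicity and concavity through an integral transformation of a spline. With several inputs they use an additive model, in which each input has a scale parameter and a penalty on its integrated relative curvature. They mention quasiconcavity as the implication of convex preferences, and they close by asking for an extension to interactions. We keep their scale parameters and the slope bounds expressed by their penalty. We replace concavity by quasiconcavity, and additivity by an arbitrary pattern of interactions.

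For Gaussian errors and a design density bounded above and away from zero, we obtain matching lower and upper bounds on the risk. Suppose that every marginal product lies between fixed positive bounds. Then concavity gives no improvement in rate over quasiconcavity, provided that the interaction of all $J$ inputs is absent. For example, one input allows the rate $n^{-2/3}$ for squared error, while two additive inputs allow the faster rate $n^{-4/5}$. Two interacting inputs allow $n^{-4/7}$, while three inputs with all pairwise interactions allow $n^{-2/3}$. We also find how these gains disappear as the additional input becomes unproductive.

Section 2 reviews earlier work and defines the model and the estimator. Section 3 shows that averages of quasiconcave functions are nearly concave and bounds their entropy. Section 4 gives the minimax risk. Section 5 treats main effects and marginal products, and Section 6 concludes. All proofs are in the appendix.

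## 2 Model and Estimator

Shape constrained additive models are usually specified one component at a time; see Mammen and Yu (2007), Chen and Samworth (2016), and Han and Wellner (2018). Ki and Guntuboyina (2025) admit interactions under a different constraint, total concavity. For quasiconcavity, Chen et al. (2021) enforce the constraint on a preliminary estimate. Mukherjee et al. (2024) study least squares and show that bounded quasiconvex and bounded convex functions on a ball have the same minimax rate in dimension four or more. Their bound does not exploit limited interactions or bounded slopes.

The closest structural result is due to Debreu and Koopmans (1982). If a sum of nonconstant functions of disjoint groups of variables is quasiconcave on an open product domain, then all summands but at most one are concave. They control the remaining summand through a convexity index; see also Crouzeix and Lindberg (1986) and Lara (2026). In the additive model with fixed scales, their theory already points to the rate $n^{-4/5}$. It does not cover overlapping groups, where its conclusion fails (Remark 1). To our knowledge, the results below for overlapping interactions, and the sharp dependence on the scales, are new.

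The additive model of Wu and Sickles is

$$
f(x)=\beta_0+\sum_{j=1}^J\beta_jm_j(x_j),\qquad m_j(x)=\int_0^x\exp\Big(-\int_0^s g_j(t)\,dt\Big)ds,\qquad g_j\ge0. \tag{1}
$$

Their penalty on $m_j$ is $\int_0^1g_j=\log\{m_j'(0)/m_j'(1)\}$. If $\beta_j\ge0$ and each penalty is at most $D$, then

$$
e^{-D}\beta_j\,t\le f(x+t\mathbf e_j)-f(x)\le\beta_j\,t \tag{2}
$$

for every $j$ and $t\ge0$, whenever both points lie in $[0,1]^J$. Here $\mathbf e_j$ is the $j$th unit vector. Condition (2) makes sense without additivity or concavity. It says that the marginal product of input $j$ has scale $\beta_j$ and varies by a factor of at most $e^D$.

Write $[J]=\{1,\dots,J\}$. A *pattern* $\mathcal S$ is a family of subsets of $[J]$ that contains all singletons and is closed under taking subsets. A function has pattern $\mathcal S$ if $f(x)=\sum_{S\in\mathcal S}f_S(x_S)$ with continuous $f_S$. Let $\mathcal S_r$ consist of all sets of size at most $r$. Thus $\mathcal S_1$ is the additive model and $\mathcal S_J$ imposes no restriction.

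For $\beta\in[0,\infty)^J$ and $D>0$, let $\mathcal F^q(\beta,D,\mathcal S)$ be the class of quasiconcave functions on $[0,1]^J$ that have pattern $\mathcal S$ and satisfy (2). Let $\mathcal F^c(\beta,D,\mathcal S)$ be its concave members. The intercept is unrestricted. We write $\star$ for either $c$ or $q$.

Put $b=\max_j\beta_j$ and $\eta_S=\max_{j\notin S}\beta_j$, with $\eta_{[J]}=0$. So $\eta_S$ is the scale of the strongest input outside $S$. Define

$$
H^c_S(\epsilon)=\prod_{j\in S}\Big(1+\frac{\beta_j}{\epsilon}\Big)^{1/2},\qquad
H^q_S(\epsilon)=H^c_S(\epsilon)\Big(\frac{b+\epsilon}{\eta_S+\epsilon}\Big)^{1/2},\qquad
H^\star=\max_{S\in\mathcal S}H_S^\star. \tag{3}
$$

These functions are continuous, nonincreasing and at least one. Each satisfies

$$
H(\epsilon/A)\le A^{(J+1)/2}H(\epsilon),\qquad A\ge1. \tag{4}
$$

We observe $Y_i=f(X_i)+e_i$, $i=1,\dots,n$. The estimator is penalized least squares over a countable list of functions, as in Barron (1991). It uses $D$ and an upper bound $B$ on the scales.

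To build the list, choose a shape $\star$, a pattern $\mathcal S$, and nonnegative integers $l,k_1,\dots,k_J$. Set $\epsilon=2^l/\sqrt n$ and $\beta'_j=2^{k_j}\epsilon\,1\{k_j>0\}$, and keep the choice if $\max_j\beta_j'\le2B$. Let $\mathcal N$ be a smallest supremum norm $\epsilon$-net of

$$
\{u\in\mathcal F^\star(\beta',D+\log2,\mathcal S):u(0)=0\},
$$

with centers in that class. Enter each $u\in\mathcal N$ in the list with weight

$$
\Lambda(u)=\log|\mathcal N|+l+\sum_jk_j+C_J,
$$

where $C_J$ depends only on $J$ and makes $\sum e^{-\Lambda(u)}\le1$ over the whole list.

Let $m=\lfloor n/4\rfloor$, and let $\hat u$ minimize

$$
\sum_{i=1}^m\{Y_{2i}-Y_{2i-1}-u(X_{2i})+u(X_{2i-1})\}^2+4(2+9J^2B^2)\Lambda(u). \tag{5}
$$

A minimizer exists because only finitely many entries have weight below any given level. Finally, let $\hat f$ be $\hat u$ plus the average of $Y_i-\hat u(X_i)$ over $i>2m$. By construction $\hat f$ is nondecreasing and quasiconcave.

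## 3 Curvature of Partial Means

Every increasing function of one variable is quasiconcave, so quasiconcavity gives no control of curvature along a given axis. Averaging over another input supplies that control. Let $\bar f_S(x_S)$ denote the partial mean obtained by integrating $f$ over $[0,1]$ in each variable outside $S$.

**Theorem 1.** *(a) Let $\Omega\subseteq\mathbb R^d$ be convex, and let $f$ be continuous and quasiconcave on $\Omega\times[0,1]$. Suppose that $f(x,z')-f(x,z)\ge\gamma(z'-z)$ for $z'\ge z$, where $\gamma>0$. Then $\bar f(x)=\int_0^1f(x,z)\,dz$ satisfies*

$$
\bar f(x+h)+\bar f(x-h)-2\bar f(x)\le\frac{\{f(x+h,1)-f(x-h,1)\}^2}{2\gamma} \tag{6}
$$

*whenever $x\pm h\in\Omega$. In particular, if $f(\cdot,1)$ is $L$-Lipschitz, then $\bar f(x)-L^2|x|^2/\gamma$ is concave.*

*(b) Suppose that all $\beta_j>0$ and $[J]\notin\mathcal S$. Then every $f\in\mathcal F^q(\beta,D,\mathcal S)$ can be written as $\sum_{S\in\mathcal S}\{u_S(x_S)-v_S(x_S)\}$, where $u_S$ and $v_S$ are concave with Lipschitz constants bounded in terms of $J$, $D$ and $\beta$.*

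**Remark 1.** These functions can be far from concave. The function $(1+x_1+x_2+x_3)^2$ is quasiconcave on the cube and has only pairwise interactions, yet all three main effects are strictly convex. Nor does a change of output scale always restore concavity. The additive function $\log(1+x_1)-\log(2-x_2)$ has straight isoquants that are not parallel, which is the classical obstruction to concavification (Fenchel, 1953).

Let $N(\epsilon,\mathcal G)$ be the covering number of $\mathcal G$ in the supremum norm.

**Theorem 2.** *There is $C$, depending only on $J$ and $D$, such that for both shapes and all $\beta$, $S$, $\mathcal S$ and $\epsilon>0$,*

$$
\log N\big(\epsilon,\{\bar f_S-\bar f_S(0):f\in\mathcal F^\star(\beta,D,\mathcal S_J)\}\big)\le CH^\star_S(\epsilon), \tag{7}
$$

$$
\log N\big(\epsilon,\{f-f(0):f\in\mathcal F^\star(\beta,D,\mathcal S)\}\big)\le CH^\star(\epsilon). \tag{8}
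$$

**Remark 2.** Suppose that the inputs in $S$ have scale one and $\epsilon<\eta=\eta_S<1$. Theorem 1 and the entropy bound of Bronshtein (1976) give only $(\eta\epsilon)^{-|S|/2}$, whereas (7) gives $\eta^{-1/2}\epsilon^{-|S|/2}$. The proof obtains the improvement by straightening the isoquants in thin layers, so that the large curvature is paid for in only one direction.

## 4 Large Sample Properties

We use the following assumptions.

**Assumption 1.** The $X_i$ are iid with law $P$ on $[0,1]^J$. The $e_i$ are iid $N(0,1)$ and independent of the $X_i$. The sample size is $n\ge4$.

**Assumption 2.** $D>0$ and $\beta\in[0,B]^J$.

**Assumption 3.** $P$ has a density with values in $[p_-,p_+]\subset(0,\infty)$.

Unit error variance is a choice of units for output. We write $\|\cdot\|_P$ for the $L^2(P)$ norm. Infima below are over all estimators, with or without shape constraints.

**Theorem 3.** *Let $\star\in\{c,q\}$, let $\mathcal F=\mathcal F^\star(\beta,D,\mathcal S)$, and let $\epsilon_n$ be the unique solution of $n\epsilon^2=H^\star(\epsilon)$. Under Assumptions 1–3,*

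$$
c\,\epsilon_n^2\le\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|_P^2\le\sup_{f\in\mathcal F}E\|\hat f-f\|_P^2\le C\epsilon_n^2 .
$$

*The constants $c,C>0$ depend only on $J,D,B,p_-,p_+$, and not on $n$, $\beta$ or $\mathcal S$. The upper bound does not require Assumption 3.*

The last factor of $H_S^q$ in (3) is therefore the whole cost of giving up concavity. To evaluate it, order the scales as $\beta_1\ge\dots\ge\beta_J$ and put $\beta_{J+1}=0$. For the pattern $\mathcal S_r$, the maximum in (3) is attained at $S=\{1,\dots,r\}$, so

$$
H^q(\epsilon)=\Big(\frac{\beta_1+\epsilon}{\beta_{r+1}+\epsilon}\Big)^{1/2}\prod_{j=1}^r\Big(1+\frac{\beta_j}{\epsilon}\Big)^{1/2}. \tag{9}
$$

Table 1 gives the resulting rates for fixed positive scales. Its first row is the classical Lipschitz rate (Stone, 1982, 1994), shown for comparison.

Table 1: Minimax mean squared error with interactions of order at most $r$

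| Restrictions | $r<J$ | $r=J$ |
| :-- | :-: | :-: |
| Condition (2) alone | $n^{-2/(2+r)}$ | $n^{-2/(2+J)}$ |
| Condition (2) and quasiconcavity | $n^{-4/(4+r)}$ | $n^{-4/(5+J)}$ |
| Condition (2) and concavity | $n^{-4/(4+r)}$ | $n^{-4/(4+J)}$ |

**Remark 3.** Since Theorem 3 is uniform in $\beta$, it covers weak inputs. Let $r<J$, $\beta_1=\dots=\beta_r=1$ and $\beta_{r+1}=\eta\in[0,1]$, where $\eta$ may depend on $n$. By (9), the minimax risk under quasiconcavity has order

$$
\min\big\{(n\sqrt\eta)^{-4/(4+r)},\ n^{-4/(5+r)}\big\}.
$$

In the additive model this is $\min\{\eta^{-2/5}n^{-4/5},n^{-2/3}\}$. A second input thus improves the order of the risk exactly when $\eta n^{1/3}\to\infty$.

## 5 Main Effects and Marginal Products

An additive model is often fitted when interactions cannot be excluded. Under a uniform design its population components are the partial means $\bar f_{\{j\}}$, up to constants. These remain easy to estimate with no restriction on interactions.

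**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $P$ is uniform. For nonempty $S\subseteq[J]$, let $\epsilon_{n,S}$ solve $n\epsilon^2=H_S^q(\epsilon)$. Then*

$$
\inf_{\tilde f}\ \sup_{f\in\mathcal F^q(\beta,D,\mathcal S_J)}E\|\tilde f-\bar f_S\|_P^2\asymp\epsilon_{n,S}^2,
$$

*with constants depending only on $J,D,B$. In particular, if $J\ge2$ and the scales are fixed and positive, every main effect has minimax rate $n^{-4/5}$.*

For marginal products, the interaction of all $J$ inputs decides whether uniformly consistent estimation is possible at all.

**Theorem 5.** *Suppose that Assumptions 1–3 hold and the scales are fixed and positive. Let*

$$
R_n^\star(r)=\inf_{\tilde v}\ \sup_{f\in\mathcal F^\star(\beta,D,\mathcal S_r)}E\int_{[0,1]^J}|\tilde v(x)-\nabla f(x)|\,dx .
$$

*Then $R_n^c(r)\asymp n^{-1/(4+r)}$ for $1\le r\le J$, and $R_n^q(r)\asymp n^{-1/(4+r)}$ for $1\le r<J$. In contrast, $\inf_nR_n^q(J)>0$.*

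## 6 Concluding Remarks

When marginal products lie between fixed positive bounds, the concavity imposed by Wu and Sickles can be weakened to convex isoquants without changing the minimax rate. This remains true for every pattern that omits the interaction of all inputs, and fails for the unrestricted pattern. Formula (3) measures the loss when some inputs are weak.

Several questions remain. The estimator (5) searches over large nets, and we do not provide a fast algorithm with the same guarantee. The constants depend on $J$ and $D$, so the results do not cover a growing number of inputs or Inada conditions at the boundary. It would also be useful to have confidence intervals for the main effects of Theorem 4.

## Appendix

Put $\kappa=e^D$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $J$ and $D$, except in the proofs of Theorems 3–5, where they may also depend on the quantities fixed in those theorems. A bound on the *slope* in a coordinate means a bound on all difference quotients in that coordinate.

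**Proof of Theorem 1.** (a) Put $x_\pm=x\pm h$ and $\tau=\min\{f(x_+,1),f(x_-,1)\}$. For $t\le\tau$ and $x'\in\{x_-,x,x_+\}$, define

$$
\psi_t(x')=\min\{z\in[0,1]:f(x',z)\ge t\}.
$$

By quasiconcavity these sets are nonempty, and $2\psi_t(x)\le\psi_t(x_+)+\psi_t(x_-)$. Let $T$ be a lower bound for $f$ on the three segments $\{x'\}\times[0,1]$. Since $f$ increases in $z$,

$$
I(x'):=\int_0^1\min\{f(x',z),\tau\}\,dz=T+\int_T^\tau\{1-\psi_t(x')\}\,dt .
$$

Hence $I(x_+)+I(x_-)\le2I(x)\le2\bar f(x)$. Moreover,

$$
\bar f(x_\pm)-I(x_\pm)\le\int_0^1\{f(x_\pm,1)-\tau-\gamma(1-z)\}_+\,dz\le\frac{\{f(x_\pm,1)-\tau\}^2}{2\gamma}.
$$

The right side vanishes for one of the two signs. Adding the inequalities gives (6).

Under the Lipschitz condition, the right side of (6) is at most $2L^2|h|^2/\gamma$. So $\bar f-L^2|x|^2/\gamma$ is continuous and midpoint concave, hence concave.

(b) Let $E_j$ denote integration over $x_j$. The decomposition of Hoeffding (1948) is

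$$
f=\sum_{T\subseteq[J]}\prod_{j\in T}(\mathrm{Id}-E_j)\prod_{j\notin T}E_j\,f .
$$

If $T\notin\mathcal S$, each $S\in\mathcal S$ omits an index of $T$, so that term vanishes. Expanding the other terms gives

$$
f=\sum_{T\in\mathcal S}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\bar f_S, \tag{A.1}
$$

a sum of at most $3^J$ terms.

Each $S$ in (A.1) omits some input. Apply (a) to that input and integrate over the other omitted inputs. This shows that $\bar f_S-K|x_S|^2$ is concave for $K=\kappa|\beta|^2/\min_j\beta_j$. Substituting $\bar f_S=(\bar f_S-K|x_S|^2)-(-K|x_S|^2)$ in (A.1) proves (b). ∎

Theorem 2 requires three lemmas. The first is a version of the bound of Bronshtein (1976) with unequal slopes; compare Guntuboyina and Sen (2013).

**Lemma A.1.** *Let $d\le J$. The convex functions $u$ on $[0,1]^d$ with $u(0)=0$ and absolute slope at most $a_j$ in coordinate $j$ satisfy*

$$
\log N(C\epsilon)\le C\prod_j(1+a_j/\epsilon)^{1/2}.
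$$

*Proof.* Setting to zero the coordinates with $a_j\le\epsilon$ changes $u$ by at most $d\epsilon$. We may therefore assume that all $a_j>\epsilon$. Put $\ell_j=\lceil\sqrt{a_j/\epsilon}\rceil$. Divide $u$ by $\epsilon$ and stretch its domain to $R=\prod_j[0,\ell_j]$. Its absolute slopes are now at most $\ell_j$.

The envelope $M(\xi)=\min_{x\in R}\{u(x)+|x-\xi|^2/2\}$ has a 1-Lipschitz gradient (Moreau, 1965). Let $R'=\prod_j[-\ell_j,2\ell_j]$. For $x$ in the interior of $R$,

$$
u(x)=\max_{\xi\in R'}\{M(\xi)-|x-\xi|^2/2\},
$$

the maximum being attained at $\xi=x+p$ for a subgradient $p$ of $u$ at $x$. It therefore suffices to cover the envelopes on $R'$ to accuracy $C$.

Round $M$ to integers on $R'\cap\mathbb Z^d$. Each envelope is within $C$ of its multilinear interpolant, so two envelopes with the same rounded values differ by at most $C$. For all $i,j$, including $i=j$,

$$
|M(\xi)-M(\xi-\mathbf e_i)-M(\xi-\mathbf e_j)+M(\xi-\mathbf e_i-\mathbf e_j)|\le1 .
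$$

List the lattice points lexicographically. Apart from the lowest corner and its $d$ neighbors, each point has at most $C$ possible rounded values given the earlier ones. Each exceptional point has at most $C\sum_j\ell_j^2$ possible values. The logarithm of the number of arrays is thus at most $C\prod_j\ell_j$. ∎

The second lemma extends the isoquants beyond the cube. Write $x=(v,w)$ with $v=x_1$.

**Lemma A.2.** *Let $f\in\mathcal F^q(\beta,D,\mathcal S_J)$ and $\beta_1=b=1$. There are convex functions $G_t$ on $\mathbb R^{J-1}$, $t\in\mathbb R$, with slope in $[-\kappa\beta_j,-\beta_j/\kappa]$ in coordinate $j$, such that*

$$
s/\kappa\le G_{t+s}-G_t\le\kappa^2s\qquad(s\ge0). \tag{A.2}
$$

*The function $F$ defined by $G_{F(v,w)}(w)=v$ is a quasiconcave extension of $f$ to $\mathbb R^J$. Its slopes lie in $[\kappa^{-2},\kappa]$ in $v$ and in $[\kappa^{-3}\beta_j,\kappa^2\beta_j]$ in $w_j$, and*

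$$
|F(v,w)-t|\le\kappa\,|v-G_t(w)|. \tag{A.3}
$$

*Proof.* Let $\nu(w)=\max\{-p\cdot w:\beta_j/\kappa\le p_j\le\kappa\beta_j,\ j\ge2\}$. For $f(0)\le t\le f(\mathbf 1)$, define

$$
G_t(w)=\min\{v'+\nu(w-w'):(v',w')\in[0,1]^J,\ f(v',w')\ge t\}. \tag{A.4}
$$

The feasible set is compact and convex, and $\nu$ is sublinear. Hence $G_t$ is convex and $G_t(w+h)\le G_t(w)+\nu(h)$. The latter inequality gives the slope bounds.

To prove (A.2), take $x'\le x''$ coordinatewise in the cube, and put $\lambda=\sum_j\beta_j(x_j''-x_j')$. From $x'$ to $x''$, the increment of $f$ lies in $[\lambda/\kappa,\lambda]$. The increment of the objective in (A.4) lies in $[\lambda/\kappa,\kappa\lambda]$. So the second increment is between $1/\kappa$ and $\kappa^2$ times the first.

Moving toward the origin now shows that (A.4) has a minimizer with $f=t$. Moving this minimizer toward $\mathbf 1$ until $f=t+s$ gives the upper bound in (A.2). Moving a minimizer for $t+s$ toward the origin until $f=t$ gives the lower bound. For $t$ outside the range of $f$, put $G_t=G_{t'}+t-t'$, where $t'$ is the nearest endpoint of the range. Then (A.2) holds for all $t$.

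It follows that $F$ is well defined and that $\{F\ge t\}=\{v\ge G_t(w)\}$ is convex. By (A.2), $F(v,w)-t$ equals $v-G_t(w)$ times a number in $[\kappa^{-2},\kappa]$. This gives (A.3) and the slopes of $F$.

It remains to show that $F=f$ on the cube. For two points of the cube, changing one coordinate at a time gives numbers $p_j\in[\beta_j/\kappa,\beta_j]$ with

$$
f(v,w)-f(v',w')=p_1(v-v')+\sum_{j\ge2}p_j(w_j-w'_j)\ge p_1\{v-v'-\nu(w-w')\}.
$$

Take $t=f(v,w)$. Every feasible point in (A.4) then has objective at least $v$, and $(v,w)$ itself attains $v$. Thus $G_t(w)=v$. ∎

The third lemma controls curvature in a thin layer above an isoquant. Its proof uses a logarithmic Laplace transform to measure the local shape of a convex object, a device familiar from Klartag (2006) and Bubeck and Eldan (2015).

For $S\ni1$, write $x=(v,y,z)$ with $y=x_{S\setminus\{1\}}\in\mathbb R^d$ and $z=x_{[J]\setminus S}$. Let $\bar F(v,y)$ be the integral of $F(v,y,z)$ over the unit cube in $z$.

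**Lemma A.3.** *In the setting of Lemma A.2, suppose that $\beta_j>0$ for $j\in S$ and that $\eta=\eta_S>0$. Fix $t$ and put $g(y)=G_t(y,0)$. On $[0,1]^d\times[0,\kappa^3\eta]$, the function*

$$
U(y,s)=\bar F(g(y)+s,y)
$$

*is a difference of two convex functions whose absolute slopes are at most $C\beta_j$ in $y_j$ and at most $C$ in $s$.*

*Proof.* If $d=0$, all terms below involving $y$ or $\Phi$ are to be omitted.

*Step 1: a convex function that dominates nearby changes of slope.* Let $\Pi=\prod_{j\in S\setminus\{1\}}[-\kappa\beta_j,0]$ and $g^*(p)=\max_{y'\in[0,1]^d}\{p\cdot y'-g(y')\}$. Define

$$
\Phi(y)=\eta\log\int_\Pi e^{\{p\cdot y-g^*(p)\}/\eta}\,dp,\qquad V_y(p)=\frac{g^*(p)+g(y)-p\cdot y}{\eta}.
$$

For $y\in[0,1]^d$, the function $V_y$ is convex and nonnegative. Let $\xi$ have density proportional to $e^{-V_y}$ on $\Pi$, and let $\mu$ be its mean. Then $\nabla\Phi(y)=\mu\in\Pi$ and $\eta\nabla^2\Phi(y)=\operatorname{Cov}(\xi)$.

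Suppose that $p_0\in\Pi$ and $V_y(p_0)\le A$. The map $p\mapsto(p_0+p)/2$ sends $\Pi$ into itself, and $V_y((p_0+p)/2)\le A+V_y(p)$. A change of variables and Jensen's inequality give, for every $\omega\in\mathbb R^d$,

$$
\eta\,\omega^T\nabla^2\Phi(y)\omega\ge2^{-d}e^{-A}E\Big\{\omega\cdot\Big(\frac{p_0+\xi}2-\mu\Big)\Big\}^2\ge2^{-d-2}e^{-A}\{\omega\cdot(p_0-\mu)\}^2. \tag{A.5}
$$

*Step 2: the isoquants that meet the layer.* Fix an interior point $(y,s)$ and put $v=g(y)+s$. For any $z$ in the unit cube, let $\tau=F(v,y,z)$ and $\tilde g=G_\tau(\cdot,z)$. Then $\tilde g(y)=v$. Since $F(g(y),y,0)=t$, Lemma A.2 gives $|\tau-t|\le C\eta$, and then $\sup|\tilde g-g|\le C\eta$.

Let $p$ and $\tilde p$ be any subgradients at $y$ of $g$ and $\tilde g$. Both lie in $\Pi$, and $V_y(p)=0$. For all $y'$,

$$
g(y')\ge\tilde g(y')-C\eta\ge g(y)+\tilde p\cdot(y'-y)-2C\eta,
$$

so $V_y(\tilde p)\le2C$. Applying (A.5) to both subgradients yields

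$$
\{\omega\cdot(p-\tilde p)\}^2\le C\eta\,\omega^T\nabla^2\Phi(y)\omega. \tag{A.6}
$$

*Step 3: second differences.* Fix a direction $(\omega,\rho)$, and let $\Delta_h$ denote the symmetric second difference at $(y,s)$ with step $h(\omega,\rho)$. Put

$$
X_\pm=\big(g(y\pm h\omega)+s\pm h\rho,\ y\pm h\omega\big).
$$

By (A.3) and the identity $\tilde g(y)=g(y)+s$,

$$
|F(X_\pm,z)-\tau|\le\kappa\,\big|\{g(y\pm h\omega)-g(y)\}-\{\tilde g(y\pm h\omega)-\tilde g(y)\}\pm h\rho\big| .
$$

Each one-sided directional derivative of a finite convex function is attained by a subgradient. Hence (A.6) implies, for every $z$,

$$
\limsup_{h\downarrow0}h^{-2}\{F(X_+,z)-F(X_-,z)\}^2\le C\{\eta\,\omega^T\nabla^2\Phi(y)\omega+\rho^2\}. \tag{A.7}
$$

The quotients on the left are uniformly bounded, because $F$ and $g$ are Lipschitz.

The midpoint of $X_+$ and $X_-$ is $(v+\Delta_hg/2,y)$, and $\Delta_hg\ge0$. At this midpoint $\bar F$ is at most $U(y,s)+\kappa\Delta_hg/2$. Choose $k\notin S$ with $\beta_k=\eta$. Apply (6) in coordinate $k$ with $\gamma=\kappa^{-3}\eta$, and integrate over the other coordinates of $z$. The result is

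$$
\Delta_hU\le\kappa\Delta_hg+\frac{\kappa^3}{2\eta}\int_{\{z_k=1\}}\{F(X_+,z)-F(X_-,z)\}^2\,dz_{-k}.
$$

Let $\Psi(y,s)=\kappa g(y)+C\Phi(y)+Cs^2/\eta$, with $C$ large enough. By (A.7) and the reverse Fatou lemma,

$$
\limsup_{h\downarrow0}h^{-2}\Delta_h(U-\Psi)\le0
$$

at every interior point and in every direction.

A continuous function on an interval whose upper symmetric second derivative is everywhere nonpositive is concave (Zygmund, 1959, Chapter I, §10). Applying this along lines shows that $U-\Psi$ is concave. So $U=\Psi-(\Psi-U)$ is a difference of convex functions. Both $U$ and $\Psi$ obey the stated slope bounds, since $\nabla\Phi\in\Pi$ and $s\le\kappa^3\eta$. ∎

**Proof of Theorem 2.** By (4), it suffices to construct covers of radius $C\epsilon$, and it does not matter whether their centers lie in the class. Subtracting from (A.1) its value at zero shows that (7) implies (8). For $\star=c$, partial means are concave, so (7) follows from Lemma A.1.

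Now let $\star=q$. Discard the variables with $\beta_j=0$, on which $f$ does not depend. Put $a=\max_{j\in S}\beta_j$ and $\eta=\eta_S$. If $S$ is empty or $a\le\epsilon$, one ball suffices. Otherwise there are two cases.

*Case 1: $\eta\ge a$.* Apply (6) to the strongest omitted input, with $\gamma=\eta/\kappa$, and integrate over the others. By the Cauchy–Schwarz inequality, the second difference of $\bar f_S$ with step $h$ is at most

$$
\frac{2\kappa}{\eta}\Big(\sum_{j\in S}\beta_j|h_j|\Big)^2\le2\kappa J\sum_{j\in S}\beta_jh_j^2 .
$$

So $\bar f_S-\kappa J\sum_{j\in S}\beta_jx_j^2$ is concave, with absolute slopes at most $C\beta_j$. Lemma A.1 gives (7).

*Case 2: $\eta<a$.* Here $a=b$. After rescaling output and relabeling, $1\in S$ and $\beta_1=b=1$. Put

$$
\delta=\max(\eta,\epsilon)<1,\qquad K=\lceil(1+\kappa J)/\delta\rceil,\qquad H_0=\prod_{j\in S\setminus\{1\}}(1+\beta_j/\epsilon)^{1/2}.
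$$

For $0\le k\le K$, choose $t_k$ with $G_{t_k}(0,0)=k\delta$, and let $g_k=G_{t_k}(\cdot,0)$. By (A.2), $0\le g_{k+1}-g_k\le\kappa^3\delta$. By the slope bounds, $g_0\le0$ and $g_K\ge1$ on $[0,1]^d$. Every point of $[0,1]^S$ therefore has the form $(g_k(y)+s,y)$ with $k<K$ and $0\le s\le\kappa^3\delta$. On this range put $U_k(y,s)=\bar F(g_k(y)+s,y)$.

We record three kinds of data, each to accuracy $C\epsilon$. The cost of an item is the logarithm of the number of possible records.

1. The functions $g_k-k\delta$. By Lemma A.1, each costs at most $CH_0$.
2. The numbers $U_k(0,0)-\bar F(0)=\bar F(k\delta,0)-\bar F(0)$. They start at zero and have increments in $[0,\kappa\delta]$. Rounding them to multiples of $\epsilon$ costs at most $K\log(C\delta/\epsilon)$ in total.
3. The functions $U_k-U_k(0,0)$. If $\eta\le\epsilon$, then $|U_k-t_k|\le C\epsilon$ and nothing need be recorded. If $\eta>\epsilon$, apply Lemma A.3, rescale $s$ to $[0,1]$, and apply Lemma A.1 to both convex parts. Each function costs at most $CH_0(\delta/\epsilon)^{1/2}$.

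Suppose that two members of the class have the same records, and mark the second by a prime. At $(v,y)=(g_k(y)+s,y)$, items 2 and 3 show that $\bar F(v,y)-\bar F(0)$ is within $C\epsilon$ of $\bar F'(g_k'(y)+s,y)-\bar F'(0)$. By item 1 and the slope bound in $v$, the latter is within $C\epsilon$ of $\bar F'(v,y)-\bar F'(0)$. The records thus define a cover of radius $C\epsilon$. Their total cost is at most

$$
CKH_0(\delta/\epsilon)^{1/2}\le CH_0(\delta\epsilon)^{-1/2}\le CH_S^q(\epsilon).\qquad∎
$$

The upper bounds on risk use a standard inequality of the type given by Barron (1991).

**Lemma A.4.** *Let $(W_i,Z_i)$, $i\le m$, be iid with $W_i=u_0(Z_i)+\xi_i$ and $E(e^{t\xi_i}\mid Z_i)\le e^{K^2t^2/2}$ for all real $t$. Consider a countable list of functions with $|u-u_0|\le K$ and $\sum e^{-\Lambda(u)}\le1$. If $\hat u$ minimizes $\sum_i\{W_i-u(Z_i)\}^2+4K^2\Lambda(u)$, then, in the $L^2$ norm of the law of $Z_1$,*

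$$
E\|\hat u-u_0\|^2\le4\inf_u\{\|u-u_0\|^2+4K^2\Lambda(u)/m\}.
$$

*Proof.* Put $\alpha=1/(4K^2)$, $d_i=(u-u_0)(Z_i)$ and $\ell_i(u)=d_i^2-2\xi_id_i$. Conditioning on $Z_i$, and using $e^{-x}\le1-x/2$ on $[0,1]$, gives

$$
Ee^{-\alpha\ell_i(u)}\le Ee^{-\alpha d_i^2/2}\le e^{-\alpha\|u-u_0\|^2/4}.
$$

Hence

$$
E\sum_u\exp\Big\{\frac{m\alpha}4\|u-u_0\|^2-\alpha\sum_i\ell_i(u)-\Lambda(u)\Big\}\le1 .
$$

Keep only the term $u=\hat u$ and apply Jensen's inequality. Together with the definition of $\hat u$, this gives, for every $u$,

$$
\frac{m\alpha}4E\|\hat u-u_0\|^2\le E\Big\{\alpha\sum_i\ell_i(\hat u)+\Lambda(\hat u)\Big\}\le m\alpha\|u-u_0\|^2+\Lambda(u).\qquad∎
$$

All the lower bounds come from one construction.

**Lemma A.5.** *Let $1\in S\in\mathcal S$, $a=\beta_1=\max_{j\in S}\beta_j$ and $0<\epsilon\le a$. Put $\zeta=a+\epsilon$ if $\star=c$, and $\zeta=\min(a,\eta_S)+\epsilon$ if $\star=q$. There are a function $f_0$ and finitely many smooth functions $u_k(x_S)$ with disjoint supports such that*

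$$
f_0+\sum_k\iota_ku_k\in\mathcal F^\star(\beta,D,\mathcal S)\qquad\text{for all }\iota_k\in\{0,1\},
$$

*and, with integrals over the cube,*

$$
\max_k\int u_k^2\le\frac{C\epsilon^2}{H_S^\star(\epsilon)},\qquad\sum_k\int u_k^2\ge c\epsilon^2,\qquad\sum_k\int|\partial_1u_k|\ge ca\sqrt{\epsilon/\zeta}. \tag{A.8}
$$

*Proof.* Discard the variables with $\beta_j=0$. Let $c_0=(1-e^{-D})/3$ and $\phi(x)=(1-c_0)x-c_0x^2/2$. On $[0,1]$ we have $\phi''=-c_0$ and $e^{-D}+c_0\le\phi'\le1-c_0$. In particular, $\phi'\ge1/3$. Put

$$
f_0(x)=\sum_j\beta_j\phi(x_j),\qquad A(x)=\sum_{j\in S}\beta_j\phi(x_j),\qquad\delta=\sqrt{\epsilon\zeta}/20 .
$$

Since $\epsilon\le\zeta\le2a$, we have $\delta\le a/12$.

Let $T=\{j\in S\setminus\{1\}:\beta_j\ge\epsilon\}$, and put $\ell_j=\lceil\sqrt{\beta_j/\epsilon}\rceil$ for $j\in T$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)$. For integer vectors $k$ indexed by $\{1\}\cup T$, define

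$$
u_k(x)=\theta\epsilon\,\chi\big(A(x)/\delta-k_1\big)\prod_{j\in T}\chi(\ell_jx_j-k_j),
$$

keeping those that do not vanish identically on the cube. Their supports are disjoint. The constant $\theta>0$ will be chosen small in terms of $J$ and $D$.

*Membership.* Write $f=f_0+\sum_k\iota_ku_k=f_0+R(A(x),x_T)$. This function has pattern $\mathcal S$. The first derivatives of $R$ satisfy

$$
|R_A|\le C\theta,\qquad|R_j|\le C\theta\sqrt{\epsilon\beta_j}\le C\theta\beta_j\quad(j\in T).
$$

So $|\partial_jf-\beta_j\phi'(x_j)|\le C\theta\beta_j$ for every $j$, and (2) holds for small $\theta$.

For a direction $w$, put $\|w\|_\beta^2=\sum_j\beta_jw_j^2$ and $\alpha=\nabla A\cdot w$. The Hessian form of $R$ in the direction $(\alpha,w_T)$ is at most $C\theta(\alpha^2/\zeta+\|w\|_\beta^2)$ in absolute value. The chain rule therefore gives

$$
w^T\nabla^2f\,w\le-(c_0-C\theta)\|w\|_\beta^2+C\theta\alpha^2/\zeta. \tag{A.9}
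$$

We always have $\alpha^2\le Ja\|w\|_\beta^2$. If $\zeta\ge a$, then (A.9) shows that $f$ is concave for small $\theta$.

If $\zeta<a$, then $\star=q$ and $\zeta=\eta_S+\epsilon$. Take $w\ne0$ with $\nabla f\cdot w=0$. Then

$$
(1+R_A)\alpha=-\sum_{j\in T}R_jw_j-\sum_{j\notin S}\beta_j\phi'(x_j)w_j .
$$

The Cauchy–Schwarz inequality gives $\alpha^2\le C(\epsilon+\eta_S)\|w\|_\beta^2=C\zeta\|w\|_\beta^2$. So (A.9) is strictly negative for small $\theta$. Thus $f$ has no interior local minimum on any segment, and it is quasiconcave.

*Integrals.* In both cases, (3) can be written as

$$
H_S^\star(\epsilon)=\frac{a+\epsilon}{\sqrt{\epsilon\zeta}}\prod_{j\in S\setminus\{1\}}(1+\beta_j/\epsilon)^{1/2}\le C\,\frac a\delta\prod_{j\in T}\ell_j .
$$

Since $\partial_1A\ge a/3$, the support of $u_k$ has volume at most $3\delta/(a\prod_{j\in T}\ell_j)$. This proves the first bound in (A.8).

Now fix all coordinates except $x_1$. As $x_1$ runs over $[0,1]$, the value $A$ covers an interval of length at least $a/3$, at speed at most $a$. That interval contains a subinterval made up of $\lfloor a/(3\delta)\rfloor\ge a/(6\delta)$ periods of length $\delta$. Consequently,

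$$
\sum_{k_1}\int_0^1\chi(A/\delta-k_1)^2\,dx_1\ge c,\qquad\sum_{k_1}\int_0^1\big|\partial_1\{\chi(A/\delta-k_1)\}\big|\,dx_1\ge ca/\delta .
$$

Summing and integrating over the remaining factors gives the other two bounds. ∎

We use this family through Assouad's argument. Suppose that $n\epsilon^2\le H_S^\star(\epsilon)$. By (A.8) and Assumption 3, changing one $\iota_k$ changes the law of the data by a Kullback–Leibler divergence of $n\|u_k\|_P^2/2\le C$. The two laws then have overlap $\int\min(dP_0,dP_1)\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). Give the $\iota_k$ independent uniform priors, and apply the two-point bound on each of the disjoint supports. Summing over $k$, every estimator satisfies

$$
\max_\iota E\|\tilde f-f\|_P^2\ge c\epsilon^2,\qquad\max_\iota E\int|\tilde v-\nabla f|\ge ca\sqrt{\epsilon/\zeta}. \tag{A.10}
$$

**Proof of Theorem 3.** *Lower bound.* Since $H^\star_\emptyset=1$, some nonempty $S\in\mathcal S$ attains $H^\star(\epsilon_n)$. Let $a=\max_{j\in S}\beta_j$. If $\epsilon_n\le a$, relabel the inputs and apply (A.10) with $\epsilon=\epsilon_n$.

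If $\epsilon_n>a$, then $b\le a+\eta_S$ gives $H_S^\star(\epsilon_n)\le2^{(J+1)/2}$. Hence $\epsilon_n^2\le C/n$. The submodel in which only the intercept is unknown already has minimax risk at least $1/n$.

*Upper bound.* Since $\epsilon_n\ge n^{-1/2}$, there is $l\ge0$ with $\epsilon=2^l/\sqrt n\in[\epsilon_n,2\epsilon_n)$. If $\beta_j\le\epsilon$, take $k_j=0$ and set the $j$th argument of $f$ to zero. Otherwise take $k_j=\lceil\log_2(\beta_j/\epsilon)\rceil$, so that $\beta_j\le\beta_j'<2\beta_j$. The resulting function is within $J\epsilon$ of $f$ and belongs to $\mathcal F^\star(\beta',D+\log2,\mathcal S)$.

Each $\beta_j'+\epsilon$ is within a factor of two of $\beta_j+\epsilon$, so replacing $\beta$ by $\beta'$ changes (3) by at most a constant factor. Also $4^l\le4H^\star(\epsilon_n)$. Because $\mathcal S$ contains the singletons, $2^{k_j}\le2H^\star(\epsilon_n)^2$. By Theorem 2, the list therefore has an entry $u$ with

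$$
\|u-f+f(0)\|_\infty\le C\epsilon_n,\qquad\Lambda(u)\le CH^\star(\epsilon_n)=Cn\epsilon_n^2 .
$$

Apply Lemma A.4 to the differenced data in (5), with $K^2=2+9J^2B^2$. The squared distance between the differenced versions of $u$ and $f$ is $2\operatorname{Var}_P(u-f)$. We obtain $E\operatorname{Var}_P(\hat u-f)\le C\epsilon_n^2$.

The intercept is estimated from $n'=n-2m\ge n/2$ independent observations. Therefore

$$
E\|\hat f-f\|_P^2=\Big(1+\frac1{n'}\Big)E\operatorname{Var}_P(\hat u-f)+\frac1{n'}\le C\epsilon_n^2.\qquad∎
$$

**Proof of Theorem 4.** Under the uniform design, $Y_i=\bar f_S(X_{i,S})+\xi_i$ with $E(\xi_i\mid X_{i,S})=0$. Given $X_{i,S}$, the error is a standard normal variable plus an independent centered variable bounded by $JB$. By Hoeffding's lemma, the differenced errors satisfy the condition of Lemma A.4 with $K$ depending only on $J$ and $B$.

Use the single net from (7) at radius $\epsilon_{n,S}$, with constant weight $\Lambda=\log|\mathcal N|$, and estimate the intercept as before. The preceding argument gives risk at most $C\epsilon_{n,S}^2$.

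For the lower bound, the functions $u_k$ of Lemma A.5 depend only on $x_S$. They therefore enter $\bar f_S$ unchanged, as does the intercept. The lower bound argument for Theorem 3 applies with this $S$ and $\epsilon=\epsilon_{n,S}$.

Finally, if $J\ge2$ and the scales are fixed and positive, then $H^q_{\{j\}}(\epsilon)\asymp\epsilon^{-1/2}$ as $\epsilon\to0$. This gives the rate $n^{-4/5}$. ∎

**Proof of Theorem 5.** Suppose that $\star=c$, or that $\star=q$ and $r<J$. By concavity or by Theorem 1(b), $\partial_jf$ has total variation at most $C$ along every line parallel to the $j$th axis. Put $h=n^{-1/(4+r)}$ and

$$
\tilde v_j(x)=\frac{\hat f(x+h\mathbf e_j)-\hat f(x)}{h}\quad\text{if }x_j\le1-h,\qquad\tilde v_j(x)=0\quad\text{otherwise}.
$$

The same expression formed from $f$ is within $Ch$ of $\partial_jf$ in $L^1$. Theorem 3 and Assumption 3 give $E\int|\hat f-f|\le Cn^{-2/(4+r)}=Ch^2$. Hence

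$$
E\int|\tilde v_j-\partial_jf|\le Ch+\frac2h\,E\int|\hat f-f|\le Ch .
$$

For the lower bounds, take any $S$ with $|S|=r$. Let $\epsilon$ be the smaller of $a=\max_{j\in S}\beta_j$ and the solution of $n\epsilon^2=H_S^\star(\epsilon)$. In the cases just considered, $\epsilon\asymp n^{-2/(4+r)}$ and $\zeta\le2a$, so (A.10) gives the bound $cn^{-1/(4+r)}$.

If $\star=q$ and $r=J$, then $\eta_S=0$ and $\zeta=\epsilon$. In this case (A.10) gives $R_n^q(J)\ge ca$ for every $n$. ∎
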